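\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^\top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\minimize}{minimize}
\allowdisplaybreaks

\title{Exact and Stable Correspondence between\\ Regularization Strategies for MKL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple kernel learning (MKL) can be regularized by a penalty $h$ on the kernel weights or by a penalty $g$ on the block norms. Tomioka and Suzuki connected the two by concave conjugation when $h$ is convex and monotone, and asked for a weaker condition. Starting from an arbitrary $h$, we give a necessary and sufficient condition for $g$ to determine the monotone envelope of $h$. We then show, for every $p>-1$, that this envelope is convex in the $p$th powers of the weights if and only if $g$ is convex in the $q$th powers of the block norms, where $q=2p/(1+p)$. In that case $g$ is differentiable at positive block norms and the optimal weights are unique. We also prove a sharp quantitative version: for every exponent and every number of kernels, we find the least nonconvexity that $g$ can have, given that of $h$. For $p=1$ the same bound holds for matrix-valued weights, with the rank in place of the number of kernels. Empirical Bayesian MKL, which the original theorem does not cover, is the case $p=0$.
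\end{abstract}

\section{Introduction}
When several representations of the data are available, a learning method has to decide how much to rely on each. In multiple kernel learning (MKL) the representations are kernels $k_1,\dots,k_M$, and the decision is a vector $d$ of nonnegative weights in the combination $\sum_m d_mk_m$. Prior knowledge can be expressed by a regularizer $h(d)$ on the weights. It can also be expressed by a regularizer $g$ on the squared norms of the $M$ components of the predictor.

\citet[Theorem 1]{TS} related these two strategies. They assume that $h$ is convex, nondecreasing and zero at the origin. They conclude that $\tilde h(y)=-h(1/y_1,\dots,1/y_M)$ is concave and that $2g$ is its concave conjugate. If $g$ is also differentiable, the optimal weights are $d_m=(2\,\partial g/\partial x_m)^{-1}$. Their own empirical Bayesian regularizer violates the assumption, and they leave its relaxation open.

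The \emph{existence} of a weight formulation for a given $g$ is now well understood. Extending \citet{GR}, \citet[Theorem 1]{PP} show that one exists exactly when $g$ is concave and upper semicontinuous. \citet{LJB} note that it is unique among regularizers assumed to be convex in $1/d$. \citet{MMP} and \citet{BJMO} study the norms that arise from convex sets of weights, and the former prove differentiability for a class of such sets. These results supply one regularizer $h$ for a given $g$, but it need not be the one from which $g$ was obtained. This leaves the question of when the passage from $h$ to $g$ loses information, and in particular how much nonconvexity it can hide.

Our first contribution is an exact answer in the qualitative case. Theorem~\ref{thm:exact} gives a necessary and sufficient condition for $g$ to determine $h$ among \emph{all} regularizers, up to a monotone envelope that cannot be avoided. Theorem~\ref{thm:power} shows that the relation $q=2p/(1+p)$, familiar from $\ell_p$-norm MKL, is an equivalence between convexity properties of general nonseparable regularizers. It relaxes the hypothesis of Tomioka and Suzuki from $p=1$ to any $p>-1$, drops monotonicity, and turns differentiability into a conclusion. The threshold $-1$ is optimal.

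Our second and main contribution is Theorem~\ref{thm:stable}, a sharp inequality between the nonconvexity of $h$ and that of $g$. It needs no convexity assumption of any kind. Theorem~\ref{thm:matrix} extends the case $p=1$ to matrix-valued weights. One consequence is that the hypothesis of Tomioka and Suzuki is, after normalization, \emph{necessary} for the block-norm regularizer to be convex.

The qualitative statements have classical relatives. Essential smoothness of a conjugate forces convexity \citep[see][]{VHZ}, and uniqueness of nearest points forces convexity of a closed set \citep[see][]{BWYY}. A Moreau envelope is convex only if the underlying function is; see \citet{WT} for this fact and for Bregman analogues. We borrow from this literature the route from smoothness to convexity, although our conjugates live on an orthant and need not be essentially smooth. The exchange of exponents resembles the duality between convexity and concavity of Banach lattices \citep{LT}. We know of no earlier counterpart of Theorem~\ref{thm:stable}.

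Section~\ref{sec:mkl} sets up the two formulations and proves the exact correspondence. Section~\ref{sec:stable} proves the sharp inequality. Section~\ref{sec:matrix} treats matrix-valued weights, Section~\ref{sec:bayes} treats empirical Bayesian MKL, and Section~\ref{sec:conclusion} concludes.

\section{Multiple kernel learning formulations and their exact connection}
\label{sec:mkl}
We first describe the two formulations and give examples, and then prove two theorems that connect them. Inequalities, powers and quotients of vectors are taken coordinatewise. We write $P=(0,\infty)^M$ and $\one=(1,\dots,1)$, and abbreviate lower semicontinuous to lsc.

\subsection{Kernel-weight-based regularization}
Let $\calH_m\neq\{0\}$ be the reproducing kernel Hilbert space of $k_m$. Let $\mathcal{L}$ be an empirical loss, whose form plays no role below. For any $h:\R_+^M\to\R\cup\{+\infty\}$, consider
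\begin{equation}\label{eq:weight}
\minimize_{f_m\in\calH_m,\ b\in\R,\ d\in\R_+^M}\quad
\mathcal{L}\Bigl(\sum_m f_m+b\Bigr)+\frac C2\Bigl(\sum_m\frac{\|f_m\|^2}{d_m}+h(d)\Bigr),
\end{equation}
where $0/0=0$ and $x/0=\infty$ for $x>0$. A regularizer given only on $P$ is extended by $+\infty$.

The \emph{monotone envelope} of $h$ is
\begin{equation}\label{eq:env}
\bar h(d)=\sup_{0<t<1}\ \inf_{d'\ge td}h(d').
\end{equation}
It is nondecreasing, and $\bar h\le h$. It is also lsc: if $d^k\to d$ and $t<1$, then eventually $d^k\ge td$, and $\bar h(td)\uparrow\bar h(d)$ as $t\uparrow1$. If $h$ is already nondecreasing and lsc, then $\bar h=h$.

To compare degrees of convexity, put
\[
\phi_p(t)=(t^p-1)/p\quad(p\ne0),\qquad \phi_0(t)=\log t.
\]
Each $\phi_p$ is increasing, and
\begin{equation}\label{eq:rules}
\phi_p(tt')=\phi_p(t)+t^p\phi_p(t'),\qquad t^p=1+p\,\phi_p(t).
\end{equation}
A function on $P$ is \emph{$p$-convex} if it is convex in the variables $\phi_p(d_1),\dots,\phi_p(d_M)$. Thus $p=1$ is ordinary convexity, and $p=-1$ is concavity of $\tilde h$. By the power mean inequality, a nondecreasing $p$-convex function is $p'$-convex for every $p'<p$. If $h$ is $p$-convex then so is $\bar h$, because the constraint in \eqref{eq:env} is linear in these variables.

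\subsection{Block-norm-based regularization}
Define
\begin{equation}\label{eq:G}
G_h(x)=\inf_{d\in\R_+^M}\Bigl(\sum_m\frac{x_m}{d_m}+h(d)\Bigr),\qquad g=\tfrac12G_h .
\end{equation}
For every $h$, taking the infimum over $d$ turns \eqref{eq:weight} into
\begin{equation}\label{eq:block}
\minimize_{f_m\in\calH_m,\ b\in\R}\quad
\mathcal{L}\Bigl(\sum_m f_m+b\Bigr)+C\,g(\|f_1\|^2,\dots,\|f_M\|^2).
\end{equation}
If $d'\ge td$, then $G_h(x)\le t^{-1}\sum_mx_m/d_m+h(d')$. Hence $G_{\bar h}=G_h$, and at most $\bar h$ can be recovered from $g$.

We call $h$ \emph{admissible} if $G=G_h$ is finite on $P$. This holds, for instance, if $h$ is bounded below and finite at some point of $P$. For admissible $h$, the function $G$ is concave and nondecreasing on $P$, and
\begin{equation}\label{eq:young}
\bar h(d)\ge G(x)-\sum_mx_m/d_m\qquad(x,d\in P).
\end{equation}
Until Section~\ref{sec:matrix} we work on $P$. A vector $x$ with support $S$ is treated by applying the results to the $|S|$ active kernels, with the regularizer $h_S(d_S)=\inf_{d_{S^c}}h(d)$.

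An optimal weight can be infinite, as when $h=0$. To allow for this, put
\[
\psi(y)=\lim_{\epsilon\downarrow0}\bar h\bigl(1/(y+\epsilon\one)\bigr)\qquad(y\in\R_+^M).
\]
This function is nonincreasing and lsc, and it equals $\bar h(1/y)$ on $P$. For $x\in P$,
\begin{equation}\label{eq:min}
G(x)=\min_{y\in\R_+^M}\bigl(x\T y+\psi(y)\bigr).
\end{equation}
The minimum is attained because the objective is at least $x\T y/2+G(x/2)$. The \emph{optimal weights} at $x$ are the vectors $1/y\in(0,\infty]^M$ with $y$ a minimizer. They include every minimizer in \eqref{eq:G}.

For the rest of the paper we fix $p>-1$ and write
\[
\phi=\phi_p,\qquad r=\frac p{1+p},\qquad \Lambda(t)=\frac1t-1+\phi(t).
\]
If $x=w^{1+p}$, then $\phi_r(x)=(1+p)\phi(w)$. Since $\Lambda'(t)=(t^{1+p}-1)/t^2$, the function $\Lambda$ decreases strictly from $\infty$ to $0$ on $(0,1]$ and increases strictly on $[1,\infty)$. For scalars $w,d>0$ put
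\begin{equation}\label{eq:Delta}
\Delta(w,d)=w^p\Lambda(d/w)=\frac{w^{1+p}}d+\phi(d)-1-(1+p)\phi(w).
\end{equation}
Then $\Delta\ge0$, with equality exactly when $w=d$. The derivative of $\Delta$ with respect to $\phi(w)$ is $(1+p)(w/d-1)$. So $\Delta$ is strictly convex in $\phi(w)$, and it increases with $w$ when $w\ge d$.

\begin{example}[Weighted $\ell_p$-norm MKL]\label{ex:lp}
Applying \eqref{eq:Delta} at $(w,\theta d)$, with $\theta>0$, gives
\begin{equation}\label{eq:identity}
\frac{w^{1+p}}d+\theta^{1+p}\phi(d)=\theta(1-\phi(\theta))+(1+p)\theta\phi(w)+\theta\Delta(w,\theta d).
\end{equation}
Let $L(d)=c+\sum_m\theta_m^{1+p}\phi(d_m)$, where $\theta_m\ge0$. By \eqref{eq:identity},
\[
G_L(x)=c+\sum_{m:\theta_m>0}\theta_m\bigl(1-\phi(\theta_m)+\phi_r(x_m)\bigr),
\qquad
L(d)=\sup_{x\in P}\Bigl(G_L(x)-\sum_m\frac{x_m}{d_m}\Bigr).
\]
Every nondecreasing affine function of $\phi_r(x)$ is thus of the form $G_L$. Moreover, by \eqref{eq:young},
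\begin{equation}\label{eq:minorant}
G_L\le G_h\ \text{on }P\quad\Longrightarrow\quad L\le\bar h\ \text{on }P.
\end{equation}
\end{example}

\begin{example}[Truncated quadratic penalty]\label{ex:trunc}
Let $M=1$ and $h(d)=\max\{0,1-1/d\}$. Let $h'(d)=0$ for $d\le1$ and $h'(d)=1$ for $d>1$. Both functions are nondecreasing and lsc, and both give $G(x)=\min\{x,1\}$. Here $h$ is $(-1)$-convex. So concavity of $\tilde h$ implies neither that $g$ is differentiable nor that $g$ determines the regularizer.
\end{example}

\subsection{Connection between the two formulations}
Let $\partial G(x)$ be the set of supergradients of $G$ at $x\in P$. It lies in $\R_+^M$. A pair $(y,c)$ is \emph{supporting} if $y\in\partial G(x)$ and $c=G(x)-x\T y$ for some $x\in P$. It is \emph{tangent} if, in addition, $G$ is differentiable at $x$. The first theorem says exactly when the correspondence can be inverted.

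\begin{theorem}[Exact condition]\label{thm:exact}
Let $h$ be admissible and $G=G_h$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every admissible $h'$ with $G_{h'}=G$ on $P$ has the same monotone envelope as $h$ on $P$.
\item[(b)] Every supporting pair of $G$ is a limit of tangent pairs.
\end{enumerate}
Suppose they hold, as they do whenever $G$ is differentiable on $P$. Then
\begin{equation}\label{eq:inverse}
\bar h(d)=\sup_{x\in P}\Bigl(G(x)-\sum_m\frac{x_m}{d_m}\Bigr)\qquad(d\in P),
\end{equation}
so $y\mapsto-\bar h(1/y)$ is concave. Moreover, the optimal weights at $x\in P$ are exactly the vectors $1/y$ with $y\in\partial G(x)$.
\end{theorem}

\begin{proof}
Every minimizer in \eqref{eq:min} is a supergradient at $x$. Since a minimizer exists, $\psi(y)=c$ for every tangent pair.

Assume (b). Lower semicontinuity gives $\psi(y)\le c$ for every supporting pair, and \eqref{eq:min} gives the reverse inequality. Hence every supergradient is a minimizer.

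To prove \eqref{eq:inverse}, fix $y\in P$ and let $c=\sup_{x\in P}(G(x)-x\T y)$. In view of \eqref{eq:young}, it suffices to show $\psi(y)\le c$ when $c<\infty$. For $\epsilon>0$, consider the concave function
\[
G(x)-x\T y+\epsilon\sum_m(\log x_m-x_m).
\]
It is at most $c+\epsilon\sum_m(\log x_m-x_m)$, so it has a maximizer $x\in P$. At this point $z=y+\epsilon\one-\epsilon/x$ belongs to $\partial G(x)$. Therefore
\[
\psi(y+\epsilon\one)\le\psi(z)=G(x)-x\T z\le c+\epsilon M.
\]
Letting $\epsilon\downarrow0$ proves \eqref{eq:inverse}. Condition (b) and the right-hand side of \eqref{eq:inverse} depend only on $G$, so (a) follows.

Assume (a). For $d\in P$, let $h_1(d)$ be the infimum of $c$ over tangent pairs with $y\le1/d$. Let $h_2(d)$ be the same infimum over supporting pairs. Then $G_{h_i}(x)$ is the infimum of $x\T y+c$ over the respective pairs. This concave function is at least $G$, and it equals $G$ on the dense set of differentiability points. So it equals $G$ on $P$, and (a) gives $\bar h_1=\bar h_2$ on $P$.

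Let $(y,c)$ be supporting at $x$. Since $h_1$ is nondecreasing,
\[
h_1\bigl(1/(y+2\epsilon\one)\bigr)\le\bar h_1\bigl(1/(y+\epsilon\one)\bigr)
=\bar h_2\bigl(1/(y+\epsilon\one)\bigr)\le c.
\]
Thus there is a tangent pair with $y^\epsilon\le y+2\epsilon\one$ and $c^\epsilon\le c+\epsilon$. It also satisfies $x\T y^\epsilon+c^\epsilon\ge G(x)=x\T y+c$. As all $x_m$ are positive, these inequalities force $(y^\epsilon,c^\epsilon)\to(y,c)$.
\end{proof}

The next theorem gives a condition that can be checked in either formulation. Note that $r$-convexity of $g$ means convexity in $(\|f_m\|^q)_m$ with $q=2p/(1+p)$, or in $(\log\|f_m\|)_m$ when $p=0$.

\begin{theorem}[Correspondence of exponents]\label{thm:power}
Let $h$ be admissible and $p>-1$. Then $\bar h$ is $p$-convex if and only if $g$ is $r$-convex. In that case $g$ is continuously differentiable on $P$, all conclusions of Theorem~\ref{thm:exact} hold, and the unique optimal weights at $x\in P$ are
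\begin{equation}\label{eq:weights}
d_m=\Bigl(2\,\frac{\partial g(x)}{\partial x_m}\Bigr)^{-1}.
\end{equation}
In particular, these conclusions hold for every admissible $p$-convex $h$, monotone or not.
\end{theorem}

\begin{proof}
By \eqref{eq:identity}, $w^{1+p}/d$ is a maximum over $\theta$ of affine functions of $(\phi(w),\phi(d))$. So $x_m/d_m$ is jointly convex in $(\phi_r(x_m),\phi(d_m))$. If $\bar h$ is $p$-convex, minimizing over $d$ shows that $G$ is $r$-convex.

Conversely, let $G$ be $r$-convex. It is finite and nondecreasing, so at each $x\in P$ it has a minorant $G_L$ as in Example~\ref{ex:lp} with $G_L(x)=G(x)$. Every supergradient of $G$ at $x$ then equals $\nabla G_L(x)$. A finite concave function with unique supergradients on an open convex set is continuously differentiable \citep[Theorems 25.1 and 25.5]{Roc}. Hence Theorem~\ref{thm:exact} applies and gives \eqref{eq:weights}. Finally, $G$ is the supremum of these minorants $G_L$. Exchanging the suprema in \eqref{eq:inverse} shows that $\bar h$ is the supremum of the corresponding $L$, so $\bar h$ is $p$-convex.
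\end{proof}

Example~\ref{ex:trunc} shows that differentiability and uniqueness both fail at $p=-1$. The setting of Tomioka and Suzuki is the case $p=1$: under their hypothesis, once kernels whose weights are forced to vanish are deleted, every $h_S$ is convex and admissible. Their weight formula therefore holds for all active kernels with no differentiability assumption. Table~\ref{tab} summarizes the correspondence.

\begin{table}[tb]
\centering
\caption{Equivalent convexity properties in the two formulations.}\label{tab}
\medskip
\begin{tabular}{c|c|c|c}
MKL model & exponent & $\bar h$ is convex in & $g$ is convex in\\
\hline\hline
block 1-norm, Elastic-net, wedge & $p=1$ & $d_m$ & $\|f_m\|$\\
\hline
$\ell_p$-norm (Tikhonov or Ivanov) & $p>0$ & $d_m^p$ & $\|f_m\|^{2p/(1+p)}$\\
\hline
empirical Bayesian & $p=0$ & $\log d_m$ & $\log\|f_m\|$
\end{tabular}
\end{table}

\section{Stability of the connection}
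\label{sec:stable}
We now ask how close to convex $g$ can be when $h$ is far from convex. For a nondecreasing function $F$ on $P$, define its \emph{convexity defect} as
\[
\delta_p(F)=\inf\bigl\{\rho\ge1:\ F(d/\rho)\le F_0(d)\le F(d)\text{ on }P\text{ for some $p$-convex }F_0\bigr\},
\]
with $\inf\emptyset=\infty$. The defect does not change when individual kernels are rescaled or when $F$ is multiplied by a positive constant. For the indicator of a constraint set and $p=1$, it is the factor by which the convex hull must be shrunk to fit inside the set.

For $1<\rho<\infty$, define $s\in(1/\rho,1)$ and $\Gamma=\Gamma_{M,p}(\rho)>1$ by
\begin{equation}\label{eq:Gamma}
\Lambda\Bigl(\frac1{\rho s}\Bigr)=M\Lambda\Bigl(\frac1s\Bigr),\qquad
\phi_r(\Gamma)=\Lambda\Bigl(\frac1s\Bigr).
\end{equation}
As $s$ runs from $1/\rho$ to $1$, the left side of the first equation increases from zero and the right side decreases to zero. So $s$ is unique and depends continuously on $\rho$.

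To solve the second equation, put $\xi=s^{1+p}$. We have $1+(1+p)\phi(s)=\xi-\Delta(s,1)<\xi<1$. Hence there is $\sigma\in(s,1)$ with
\begin{equation}\label{eq:sigma}
1+(1+p)\phi(\sigma)=\xi,\qquad\text{that is,}\qquad(1+p)\bigl(\phi(\sigma)-\phi(s)\bigr)=\Delta(s,1).
\end{equation}
By \eqref{eq:rules}, $\Gamma=(\sigma/s)^{1+p}$. As $\rho\to\infty$, \eqref{eq:Gamma} forces $s\to0$, while \eqref{eq:sigma} keeps $\sigma$ away from zero. Thus $\Gamma_{M,p}$ extends continuously by $\Gamma_{M,p}(1)=1$ and $\Gamma_{M,p}(\infty)=\infty$.

\begin{theorem}[Sharp stability]\label{thm:stable}
For every $M\ge1$, every $p>-1$ and every admissible $h$,
\begin{equation}\label{eq:stable}
\Gamma_{M,p}\bigl(\delta_p(\bar h)\bigr)\ \le\ \delta_r(g)\ \le\ \delta_p(\bar h).
\end{equation}
For each $M$, $p$ and $\rho\in(1,\infty)$, some $h$ with $\delta_p(\bar h)=\rho$ attains the lower bound. If $M\ge2$ and $p\ge0$, the same is true of the upper bound.
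\end{theorem}

For $p=1$ we have $\Lambda(t)=(t-1)^2/t$, and \eqref{eq:Gamma} gives
\[
\Gamma_{M,1}(\rho)=\left(1+\frac{(\rho-1)^2}{2\,(1+\sqrt{M\rho})\,(\rho+\sqrt{M\rho})}\right)^2.
\]
For general $p$, since $\Lambda''(1)=1+p$,
\[
\Gamma_{M,p}(\rho)-1\sim\frac{(1+p)(\rho-1)^2}{2(1+\sqrt M)^2}\qquad(\rho\downarrow1).
\]
So a small defect $1+\epsilon$ in $g$ can hide a defect of order $1+\sqrt{M\epsilon/(1+p)}$ in $h$, and no more.

The lower bound rests on the following lemma. Its proof has to find one vector of block norms that detects a failure of convexity in all $M$ coordinates at once. We obtain this vector from the maximizer of a weighted product of slacks, a device that goes back to the bargaining solution of \citet{Nash}.

\begin{lemma}\label{lem}
Let $h_0\le h$ be nondecreasing lsc functions from $P$ to $\R\cup\{+\infty\}$, and let $h_0$ be $p$-convex. Let $1<\rho<\infty$ and $1\le\kappa<\Gamma_{M,p}(\rho)$. If $G_h(x)\le G_{h_0}(\kappa x)$ for all $x\in P$, then $h(d/\rho)\le h_0(d)$ for all $d\in P$.
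\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a bounded domain.}
For $\epsilon>0$ let $T(d)=d/(1+\epsilon d)$, so that $1/T(d)=1/d+\epsilon\one$. For $F\in\{h,h_0\}$, let $F_\epsilon$ be the monotone envelope of $d\mapsto\inf\{F(d'):T(d')\ge d\}$. Then $F_\epsilon=\infty$ outside $(0,1/\epsilon]^M$, and
\[
F\le F_\epsilon,\qquad F_\epsilon(T(d))\le F(d),\qquad G_{F_\epsilon}(x)=G_F(x)+\epsilon\sum_mx_m.
\]
In each coordinate, the derivative of $\phi(T(d))$ with respect to $\phi(d)$ is $(1+\epsilon d)^{-(1+p)}$, which is decreasing. So the constraint $T(d')\ge d$ is convex in the $\phi$-variables, and $(h_0)_\epsilon$ is $p$-convex.

Since $\kappa\ge1$, the new pair satisfies the hypotheses of the lemma. Its conclusion at $T(d)$ gives $h(T(d)/\rho)\le h_0(d)$, and lower semicontinuity lets us pass to the limit $\epsilon\downarrow0$. We may therefore assume that $\{h_0<\infty\}$ is bounded.

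Suppose that the conclusion fails at some point. After rescaling the coordinates, this point is $\one$. Put $a=1/\rho$ and choose $t\in\R$ with
\[
h_0(\one)<t<h(a\one).
\]

\emph{Step 2: constants.}
Let $s,\xi,\sigma$ be as in \eqref{eq:Gamma} and \eqref{eq:sigma}. Put $\tau=s/\sigma<1$, so that $\tau^{1+p}=1/\Gamma$. The function $v\mapsto\Delta(\tau v,a)$ is strictly convex in $\phi(v)$. It vanishes at $v=a/\tau<\sigma$, and at $v=\sigma$ it equals $\Delta(s,a)=M\Delta(s,1)$. Its tangent line at $\phi(\sigma)$ therefore vanishes at $\phi(\beta)$ for some $\beta\in(a/\tau,\sigma)$. Put
\[
u_*=\frac1{\phi(\sigma)-\phi(\beta)},\qquad Z_*=Mu_*\sigma^p,\qquad
\nu=-Mu_*\phi(\sigma)=Z_*\phi(1/\sigma)>0.
\]
If $v>\beta$ and $0<\mu\le a$, then $\mu\le a<\tau v$, and so $\Delta(\tau v,\mu)\ge\Delta(\tau v,a)$. The tangent line now gives
\begin{equation}\label{eq:tangent}
\frac{\Delta(\tau v,\mu)}{\phi(v)-\phi(\beta)}\ge Mu_*\Delta(s,1)=-(1+p)\phi(\tau)Z_*
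\qquad(v>\beta,\ 0<\mu\le a).
\end{equation}
The equality follows from \eqref{eq:sigma} and $\sigma^p\phi(\tau)=\phi(s)-\phi(\sigma)$.

\emph{Step 3: choice of the block norms.}
Maximize
\[
\sum_m\log\bigl(\phi(w_m)-\phi(\beta)\bigr)+\nu\log\bigl(t-h_0(w)\bigr)
\]
over the vectors $w$ with $h_0(w)<t$ and all $w_m>\beta$. This set is bounded and contains $\one$, and on it $h_0\ge h_0(\beta\one)>-\infty$. As $h_0$ is lsc, the superlevel sets of the objective are compact, so a maximizer $w$ exists. Put
\[
u_m=\frac1{\phi(w_m)-\phi(\beta)},\qquad\lambda=\frac{t-h_0(w)}\nu>0,\qquad Z=\sum_mu_mw_m^p>0.
\]
Move from $w$ towards any $d$ with $h_0(d)<\infty$, along a segment in the $\phi$-variables. Optimality of $w$ and $p$-convexity of $h_0$ give
\begin{equation}\label{eq:support}
h_0(d)\ge h_0(w)+\lambda\sum_mu_m\bigl(\phi(d_m)-\phi(w_m)\bigr)\qquad(d\in P).
\end{equation}
Taking $d=\one$ and using $h_0(\one)<t$, we get
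\[
\nu\ge-\sum_mu_m\phi(w_m)=-M-\phi(\beta)\sum_mu_m.
\]
Since $M+\nu=-Mu_*\phi(\beta)$ and $\phi(\beta)<0$, it follows that $\sum_mu_m\le Mu_*$. Because $w_m^p=\beta^p+p/u_m$,
\begin{equation}\label{eq:Z}
Z=pM+\beta^p\sum_mu_m\le M(p+\beta^pu_*)=Z_*.
\end{equation}
We test the hypothesis at the vector $x\in P$ with $x_m=\lambda u_m(\tau w_m)^{1+p}$.

\emph{Step 4: a lower bound on $G_h(x)$.}
For $\gamma>0$, equations \eqref{eq:rules} and \eqref{eq:Delta} give
\begin{equation}\label{eq:S}
\begin{split}
S_\gamma(d)&:=\sum_mu_m\Bigl(\frac{(\gamma w_m)^{1+p}}{d_m}+\phi(d_m)-\phi(w_m)\Bigr)\\
&\phantom{:}=\bigl(1+(1+p)\phi(\gamma)\bigr)Z+\sum_mu_m\Delta(\gamma w_m,d_m).
\end{split}
\end{equation}
Let $J(d)=\lambda^{-1}\bigl(\sum_mx_m/d_m+h(d)-h_0(w)\bigr)$. We claim that $J(d)\ge Z$ for every $d\in P$.

Suppose first that $d_j\le a$ for some $j$. By $h\ge h_0$ and \eqref{eq:support}, $J(d)\ge S_\tau(d)$. Apply \eqref{eq:tangent} to the $j$th term of the last sum in \eqref{eq:S}. Since $\phi(\tau)<0$ and $Z\le Z_*$,
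\[
J(d)\ge Z+(1+p)\phi(\tau)(Z-Z_*)\ge Z.
\]

Otherwise $d\ge a\one$, so $h(d)>t$ and hence $h(d)\ge(1-\xi)t+\xi h_0(d)$. We have $\tau^{1+p}=\xi\sigma^{-(1+p)}$, and $\nu\ge Z\phi(1/\sigma)$ by \eqref{eq:Z}. Therefore \eqref{eq:support} and \eqref{eq:S} give
\[
J(d)\ge(1-\xi)\nu+\xi S_{1/\sigma}(d)\ge Z\bigl(\xi+(1+p\xi)\phi(1/\sigma)\bigr)=Z.
\]
For the last equality, \eqref{eq:sigma} yields $1+p\xi=(1+p)\sigma^p$, and so $(1+p\xi)\phi(1/\sigma)=-(1+p)\phi(\sigma)=1-\xi$. This proves the claim.

The claim says that $G_h(x)\ge h_0(w)+\lambda Z$. On the other hand, the choice $d=w$ gives
\[
G_{h_0}(\kappa x)\le h_0(w)+(\kappa/\Gamma)\lambda Z<h_0(w)+\lambda Z,
\]
which contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We work with $G=2g$, which has the same defect as $g$.

\emph{Upper bound.} Suppose $\bar h(\cdot/\rho)\le h_0\le\bar h$ with $h_0$ $p$-convex. Then $G(\cdot/\rho)\le G_{h_0}\le G$, and $G_{h_0}$ is $r$-convex by Theorem~\ref{thm:power}.

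\emph{Lower bound.} We may assume $\delta_p(\bar h)>1$. Let $1<\rho<\delta_p(\bar h)$. Suppose that $G(\cdot/\kappa)\le G_0\le G$ for some $r$-convex $G_0$ and some $\kappa\in[1,\Gamma_{M,p}(\rho))$. Replacing $G_0(x)$ by $\inf_{x'\ge x}G_0(x')$ preserves these properties and makes $G_0$ nondecreasing. Then $G_0$ is the supremum of a family of functions $G_L$ from Example~\ref{ex:lp}.

Let $h_0$ be the supremum of the corresponding $L$. It is nondecreasing, lsc and $p$-convex, and $h_0\le\bar h$ by \eqref{eq:minorant}. Also $G_{h_0}\ge G_0\ge G(\cdot/\kappa)$. Lemma~\ref{lem} now gives $\delta_p(\bar h)\le\rho$, a contradiction. Thus $\delta_r(G)\ge\Gamma_{M,p}(\rho)$, and we let $\rho\uparrow\delta_p(\bar h)$.

\emph{Equality in the lower bound.} Let $a=1/\rho$ and $h_0(d)=\sum_m\phi(d_m)$, and define
\[
h(d)=\begin{cases}\max\{h_0(d),0\}&\text{if }d_m>a\text{ for all }m,\\ h_0(d)&\text{otherwise.}\end{cases}
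\]
This regularizer is admissible, nondecreasing and lsc on $P$, and $h(\cdot/\rho)\le h_0\le h$. Any $p$-convex $F_0\le h$ has $F_0(a\one)<0$ and $F_0(\one)\le0$, so $F_0(c\one)<0$ for $a<c<1$. If $1\le\rho'<\rho$ and $\rho'a<c<1$, then $h(c\one/\rho')\ge0>F_0(c\one)$. Hence $\delta_p(h)=\rho$.

It remains to show that $G_h(x)\le G_{h_0}(\Gamma x)$, since this gives $\delta_r(G_h)\le\Gamma$. Write $x=w^{1+p}$. By Example~\ref{ex:lp} and \eqref{eq:Gamma},
\begin{align*}
\sum_m\frac{x_m}{d_m}+h_0(d)&=G_{h_0}(x)+\sum_m\Delta(w_m,d_m),\\
G_{h_0}(\Gamma x)&=G_{h_0}(x)+\Lambda(1/s)\sum_mw_m^p.
\end{align*}
So we need a vector $d$ with $h(d)=h_0(d)$ and $\sum_m\Delta(w_m,d_m)\le\Lambda(1/s)\sum_mw_m^p$.

If $h_0(w/s)\ge0$, take $d=w/s$. If $h_0(w/s)<0$, the smallest coordinate $w_j$ is less than $s$. When $w_j\le a$, take $d=w$. When $a<w_j<s$, take $d_j=a$ and $d_m=w_m$ for $m\ne j$, so that only $\Delta(w_j,a)$ has to be bounded. For $p\ge0$,
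\[
\Delta(w_j,a)\le w_j^p\Lambda(a/s)=Mw_j^p\Lambda(1/s)\le\Lambda(1/s)\sum_mw_m^p.
\]
For $p<0$, the inequality $h_0(w/s)<0$ says that $\sum_mw_m^p>Ms^p$. The bound then follows from $\Delta(w_j,a)\le\Delta(s,a)=Ms^p\Lambda(1/s)$.

\emph{Equality in the upper bound.} Let $M\ge2$ and $p\ge0$. Let $h$ be zero on $\{d_1\le1,\,d_2\le1\}\cup\{d_1\le1/\rho\}$ and infinite elsewhere. Comparison with the indicator of $\{d_1\le1\}$ gives $\delta_p(h)\le\rho$. Here $G(x)=\min\{x_1+x_2,\rho x_1\}$.

Suppose $G(\cdot/\kappa)\le G_0\le G$ with $G_0$ $r$-convex. The function $t\mapsto G_0(1,t,1,\dots,1)$ is bounded above and convex in $\phi_r(t)$, and $\phi_r(t)\to\infty$ as $t\to\infty$. So it is nonincreasing. Comparing $t=\rho$ with $t\downarrow0$ gives $\rho/\kappa\le1$. Hence both defects equal $\rho$.
\end{proof}

\section{Multi-task learning with matrix-valued kernel weights}
\label{sec:matrix}
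With $n$ tasks, the weight of $k_m$ can be a positive semidefinite $n\times n$ matrix $D_m$ that describes how the tasks share this kernel. The $m$th component of the predictor is then $f_m=(f_{m1},\dots,f_{mn})\in\calH_m^n$. All square matrices in this section are block diagonal. Let $D$ have blocks $D_m$, and let $X(f)$ have blocks $(\langle f_{mi},f_{mj}\rangle)_{ij}$. The regularizer on $f$ is
\[
\Omega_h(f)=\inf_{D\succeq0}\bigl(\tr(D^{-1}X(f))+h(D)\bigr).
\]
For singular $D$, we use the pseudoinverse $D^+$ if the range of $D$ contains that of $X(f)$, and we set the trace to $\infty$ otherwise. Diagonalizing $D$ shows that
\begin{equation}\label{eq:dual}
\tr(D^{-1}X(f))=\sup_{\alpha\in\prod_m\calH_m^n}\bigl(2\langle\alpha,f\rangle-\tr(DX(\alpha))\bigr),
\end{equation}
so this term is jointly convex in $(f,D)$.

Call $D$ \emph{realizable} if $\rank D_m\le\dim\calH_m$ for all $m$. The \emph{convex relaxation} $h_0$ of $h$ is the supremum of its minorants of the form $c+\tr(AD)$ with $A\succeq0$.

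\begin{theorem}[Matrix-valued weights]\label{thm:matrix}
Let $h$ take values in $\R\cup\{+\infty\}$. Suppose that $h$ is lsc, nondecreasing in the semidefinite order, and finite at some $D\succ0$.
\begin{enumerate}
\item[(a)] $\Omega_h$ is convex if and only if $h(D)=h_0(D)$ for every realizable $D$.
\item[(b)] Suppose that $\Omega_h(f/\sqrt\kappa)\le\Omega_0(f)\le\Omega_h(f)$ for all $f$, where $\kappa\ge1$ and $\Omega_0$ is convex. Then $h(D/\rho)\le h_0(D)$ for every realizable $D$ of rank $R\ge1$ and every $\rho\in(1,\infty)$ with $\Gamma_{R,1}(\rho)>\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that, for a nondecreasing regularizer, the infimum may be restricted to matrices $D$ with the same range as $X=X(f)$. This uses the shorted operator of \citet{And}, block by block. Write $X=BB\T$ with $B$ of full column rank, and let $\tr(D^{-1}X)<\infty$. Put $D'=B(B\T D^+B)^{-1}B\T$, or $D'=0$ if the block of $X$ is zero. Then $D'=D^{1/2}\Pi D^{1/2}$, where $\Pi$ is the orthogonal projection onto the range of $(D^+)^{1/2}B$. So $D'\preceq D$. Moreover, $D'$ has the range of $X$, and $\tr((D')^+X)=\tr(D^+X)$.

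Such matrices $D'$ are realizable. If $h=h_0$ on all realizable matrices, then $\Omega_h=\Omega_{h_0}$, which is convex by \eqref{eq:dual}. This is one direction of (a).

We turn to (b). The convex function $\Omega_0$ is finite and bounded above on balls. So it is continuous, and it is the supremum of its affine minorants $2\langle\alpha,f\rangle+c$. Evaluate such a minorant at $f=D\alpha$, where $D_m$ acts on the task index. This gives $c+\tr(DX(\alpha))\le h(D)$ for every $D$, and hence the same inequality with $h_0$ in place of $h$. By \eqref{eq:dual}, $\Omega_{h_0}(f)\ge2\langle\alpha,f\rangle+c$. Therefore $\Omega_{h_0}\ge\Omega_0$, and
\[
\Omega_h(f)\le\Omega_{h_0}(\sqrt\kappa f)\qquad\text{for all }f.
\]

Now restrict all matrices to the $R$-dimensional range $V$ of the given realizable matrix. Every positive definite $X$ on $V$ equals $X(f)$ for some $f$. By the first paragraph, $G_h(X)\le G_{h_0}(\kappa X)$ for all such $X$, where $G_F(X)=\inf_{D\succ0}(\tr(D^{-1}X)+F(D))$ is computed on $V$. We repeat the proof of Lemma~\ref{lem} on this cone, with $p=1$ and with $R$ in place of $M$. The changes are as follows.

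In Step 1, take
\[
T(D)=(D^{-1}+\epsilon I)^{-1}=\epsilon^{-1}\bigl(I-(I+\epsilon D)^{-1}\bigr),
\]
and read \eqref{eq:env} in the semidefinite order. The map $T$ is matrix concave, so convexity of $h_0$ is preserved, and $G_F$ increases by $\epsilon\tr X$. A congruence moves the point of failure to $I$. Step 2 is unchanged.

In Step 3, maximize $\log\det(W-\beta I)+\nu\log(t-h_0(W))$ over $W\succ\beta I$ with $h_0(W)<t$. With $U=(W-\beta I)^{-1}$, inequality \eqref{eq:support} becomes
\[
h_0(D)\ge h_0(W)+\lambda\tr\bigl(U(D-W)\bigr).
\]
Let $w_m$ be the eigenvalues of $W$, and let $u_m=1/(w_m-\beta)$. Taking $D=I$ gives \eqref{eq:Z} as before, with $Z=\tr(UW)$. The test point is $X=\lambda\tau^2WUW$.

In Step 4, identity \eqref{eq:S} becomes
\begin{align*}
S_\gamma(D)&:=\gamma^2\tr(WUWD^{-1})+\tr\bigl(U(D-W)\bigr)\\
&\phantom{:}=(2\gamma-1)Z+\tr\bigl((\gamma W-D)U(\gamma W-D)D^{-1}\bigr).
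\end{align*}
The last trace is nonnegative, which is all that the case $D\succ aI$ requires. Otherwise $Dv=\mu v$ for a unit vector $v$ and some $\mu\le a$. Since $D^{-1}\succeq vv\T/\mu$, the last trace at $\gamma=\tau$ is at least
\[
\mu^{-1}v\T(\tau W-\mu I)U(\tau W-\mu I)v.
\]
In an eigenbasis of $W$, this is a convex combination of the numbers $u_m(\tau w_m-\mu)^2/\mu=u_m\Delta(\tau w_m,\mu)$. Each of them satisfies \eqref{eq:tangent}. So $J(D)\ge Z$ in both cases, and the choice $D=W$ yields the same contradiction. This proves (b).

Finally, if $\Omega_h$ is convex, apply (b) with $\kappa=1$ and let $\rho\downarrow1$. Lower semicontinuity gives $h(D)=h_0(D)$ for realizable $D\ne0$. Equality also holds at $D=0$, because the constant $h(0)$ is a minorant of $h$.
\end{proof}

For a single task we obtain the following statement on the closed orthant, which includes sparse weights.

\begin{corollary}[Necessity of convexity]\label{cor:nec}
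Let $h:\R_+^M\to\R\cup\{+\infty\}$ be bounded below and finite at some point of $P$. The regularizer in \eqref{eq:block} is convex on $\calH_1\times\dots\times\calH_M$ if and only if $\bar h$ is convex on $\R_+^M$. Equivalently, $\bar h-\bar h(0)$ satisfies the hypothesis of \citet[Theorem 1]{TS}.
\end{corollary}

\begin{proof}
The regularizer equals $\Omega_{\bar h}/2$ with $n=1$, and every $d$ is realizable. If it is convex, Theorem~\ref{thm:matrix}(a) shows that $\bar h$ equals its convex relaxation. The converse follows from \eqref{eq:dual}.
\end{proof}

\begin{example}[Trace norm]
Realizability cannot be omitted from Theorem~\ref{thm:matrix}. Let $M=1$ and $\dim\calH_1<n$. Put $h(D)=\tr D$ for realizable $D$, and $h(D)=\tr D+1$ otherwise. This function is lsc and nondecreasing, but not convex. Nevertheless $\Omega_h=\Omega_{\tr}$, which is twice the trace norm used in multi-task learning \citep{AEP}.
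\end{example}

\section{Empirical Bayesian multiple kernel learning}
\label{sec:bayes}
Let $K_1,\dots,K_M$ be the Gram matrices, with ranks $n_m\ge1$, and let $\sigma_y^2>0$ be the noise variance. \citet{TS} show that maximizing the marginal likelihood is an instance of \eqref{eq:weight} with
\[
h(d)=\log\det\bar K(d),\qquad\bar K(d)=\sigma_y^2I+\sum_md_mK_m.
\]
Their theorem does not apply to this concave function. As they note, following \citet{WN}, it is convex in $\log d$. Indeed, by the Cauchy--Binet formula, $\det\bar K(d)$ is a polynomial with nonnegative coefficients.

\begin{corollary}[Empirical Bayesian MKL]
For this regularizer the following hold on $P$.
\begin{enumerate}
\item[(a)] The function $g$ is continuously differentiable and convex in $(\log\|f_m\|)_m$. The optimal weights are given by \eqref{eq:weights}, and $h$ is the only nondecreasing lsc regularizer that produces $g$.
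\item[(b)] The exponent $0$ cannot be raised, even approximately: $\delta_r(g)=\infty$ for every $p>0$.
\item[(c)] $0\le2g(x)-\log\det\bigl(\sigma_y^2I+\sum_m(x_m/n_m)K_m\bigr)\le\sum_mn_m$.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $h$ is finite, continuous, nondecreasing and bounded below. Part (a) is therefore Theorem~\ref{thm:power} with $p=0$.

For (b), let $p>0$ and let $F_0\le h$ be $p$-convex. Since $h(t\one)=O(\log t)=o(\phi_p(t))$, the function $t\mapsto F_0(t\one)$ is nonincreasing. It cannot dominate $h(t\one/\rho)$, which tends to infinity. So $\delta_p(h)=\infty$, and Theorem~\ref{thm:stable} applies.

For (c), put $d_m=x_m/n_m$. Substituting $d$ in \eqref{eq:G} gives the upper bound. Let $L\le h$ be the tangent to $h$ at $d$ in logarithmic variables. Its slopes are $\theta_m=\tr(\bar K(d)^{-1}d_mK_m)\in(0,n_m]$. By Example~\ref{ex:lp} with $p=0$,
\[
2g(x)\ge G_L(x)=h(d)+\sum_m\theta_m\bigl(1+\log(n_m/\theta_m)\bigr)\ge h(d).\qedhere
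\]
\end{proof}

Theorem~\ref{thm:power} still applies after adding a negative log hyper-prior that is convex in $\log d$, provided that the sum is admissible. Log-normal and inverse gamma hyper-priors are examples, although their penalties are neither convex nor monotone in $d$.

\section{Conclusion}
\label{sec:conclusion}
We have determined exactly when a block-norm regularizer identifies the kernel-weight regularizer behind it. The correspondence of Tomioka and Suzuki holds, with differentiability and uniqueness, under convexity of any order $p>-1$, and it carries this convexity in both directions. For arbitrary regularizers, the function $\Gamma_{M,p}$ gives the exact amount of nonconvexity that eliminating the weights can hide. For matrix-valued weights and $p=1$, the same bound holds in terms of the rank, and nonconvexity can disappear completely only at ranks that the feature spaces cannot realize.

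The lower bound in \eqref{eq:stable} is sharp in every case. We have shown that the upper bound is sharp for $M\ge2$ and $p\ge0$; the best upper bound in the remaining cases is not determined here.

\end{document}
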